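# The stochastic forward-backward algorithm and the normal problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward splitting with a constant step when the pair $(A,B)$ is redrawn at every iteration and no solution is assumed to exist. We show that the long-run behaviour is governed by the random set $\operatorname{ran}A+\operatorname{ran}B$. Under any ergodic sampling, its expectation gives the escape velocity. In finite dimensions it also gives, up to boundary points, the perturbations that admit a stationary regime. Under independent sampling we obtain the exact tail exponent of invariant measures and a central limit theorem. For the stochastic proximal gradient method with polyhedral conjugate domains, we prove that the centred and rescaled iterates converge to an explicit Brownian motion reflected in a cone.

## 1 Introduction

In everything that follows,

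$$\boxed{X\ne\{0\}\text{ is a separable real Hilbert space.}}$$

Let $A\colon X\to X$ be firmly nonexpansive and let $B\colon X\rightrightarrows X$ be maximally monotone, with resolvent $J_B$. The zeros of $A+B$ are the fixed points of the forward-backward operator $T=J_B(\mathrm{Id}-A)$.

Moursi [17] investigated the case in which there is no zero. She showed that the fixed points of $w+T$ are the solutions of the perturbed problem $w\in Ax+B(x-w)$ of [3]. She also proved that, in finite dimensions, the set of solvable perturbations $w$ is nearly equal to $\operatorname{ran}A+\operatorname{ran}B$. The element of least norm in its closure defines the *normal problem*.

On large problems one often redraws the pair at every iteration. We therefore consider a family $(A_s,B_s)_{s\in\Xi}$ of such pairs, set $T_s:=J_{B_s}(\mathrm{Id}-A_s)$, and suppose that each map $s\mapsto T_sx$ is measurable. We assume that

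$$\boxed{(\xi_n)_{n\in\mathbb Z}\text{ is a stationary ergodic sequence in }\Xi,\qquad \mathbb E\|T_{\xi_0}0\|<+\infty.}$$

Independent, Markovian, cyclic and reshuffled sampling are all covered. Given $x_0\in X$, the algorithm is

$$x_n:=T_{\xi_n}x_{n-1}.$$

Fixed points are now replaced by *stationary orbits*. These are random sequences $y_n=y_0\circ\theta^n$, where $\theta$ is the shift of $(\xi_n)$, such that $y_n=T_{\xi_n}y_{n-1}$ almost surely (a.s.).

*Our aim is to decide when a stationary regime exists, and to describe the iterates when it does not, from the ranges of the operators.*

Let $R$ be the expectation of the random convex set $\overline{\operatorname{ran}A_{\xi_0}+\operatorname{ran}B_{\xi_0}}$, and set $v:=P_R0$. Our results are the following, the principal ones being **R2** and **R4**.

**R1** Almost surely, $x_n/n\to-v$ (Theorem 3.3).

**R2** In finite dimensions, the set of $w$ for which $(w+T_s)$ has a stationary orbit contains $\operatorname{int}R$, and is either empty or nearly equal to $R$ (Theorem 4.1). Thus the range theorem of [17] holds for every ergodic sampling. Under nondegenerate independent sampling, an invariant measure exists *if and only if* $0\in\operatorname{int}R$ (Theorem 4.2).

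**R3** Under independent sampling, the ranges determine the tail exponent of the invariant measures (Theorem 4.3). When $v\neq0$ is attained, they also determine a random walk that approximates $\|x_n\|$ with mean error $O(\log n)$ (Theorem 5.1).

**R4** For the proximal gradient method with polyhedral conjugate domains and finite Markov sampling, $x_n$ is a.s. within $o(\sqrt n)$ of a random walk projected onto the cone $N_R(v)$ (Theorem 6.4). The scaling limit is an explicit reflected Brownian motion (Theorem 7.2). Neither a solution nor a normal solution is required.

For independent sampling, invariant measures have been obtained under strong convexity by Dieuleveut, Durmus and Bach [8], and under coercivity-type and moment conditions by Bianchi, Hachem and Salim [5]. Hermer, Luke and Sturm [11] prove convergence in distribution for averaged operators *provided* that an invariant measure exists. Theorem 4.2 settles that proviso in the nondegenerate case.

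Karlsson and Margulis [14] extended Pazy's theorem [19] to ergodic products of nonexpansive maps, without a formula of this kind for the velocity. Periodic products are covered by Bauschke and Moursi [4]. Paeng, Park and Ryu [18] found the velocity, with a variance bound, for a different model: independent coordinate updates of one averaged operator.

The closest precedents for **R4** that we know are heavy-traffic theorems for MaxWeight scheduling [13, 16], which correspond to particular piecewise linear functions. We also borrow Loynes's backward scheme [15], asymptotic centres [10] and facial reduction [6]. For linear classification, the subspace $Y$ of Section 6 appears in Ji and Telgarsky [12].

Section 2 contains deterministic estimates. Sections 3 and 4 treat the velocity and the stationary regime, and Sections 5 and 6 the fluctuations. Section 7 returns to the proximal gradient method.

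### Notation

For a set $C$ we write $\sigma_C$, $d_C$, $P_C$, $N_C$ and $C^\ominus$ for its support function, distance function, projector, normal cone and polar cone. Two sets are *nearly equal*, written $C\simeq D$, if they have the same closure and the same relative interior. We set $S_{m,n}:=T_{\xi_n}\cdots T_{\xi_{m+1}}$. When $\Xi$ is finite, $p_s:=\mathbb P(\xi_0=s)$ is assumed positive. Standard convex analysis is used as in [2, 20].

## 2 Averaged operators near infinity

**Fact 2.1.** *Let $T\colon X\to X$ be nonexpansive and set $M:=\mathrm{Id}-T$.*

1. *$M$ is maximally monotone, $\overline{\operatorname{ran}}\,M$ is convex, and $\langle Mx-Mz,x-z\rangle\ge\frac12\|Mx-Mz\|^2$.*
2. *$M^{-1}$ is bounded near each interior point of $\operatorname{ran}M$. In finite dimensions, $\operatorname{int}\operatorname{ran}M=\operatorname{int}\overline{\operatorname{ran}}\,M$.*
3. *$T$ is averaged if and only if, for some $c>0$ and all $x,z$, we have $\|Tx-Tz\|^2+c\|Mx-Mz\|^2\le\|x-z\|^2$.*
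4. *If $T=J_B(\mathrm{Id}-A)$, then $T$ is averaged and $\overline{\operatorname{ran}}\,M=\overline{\operatorname{ran}A+\operatorname{ran}B}$.*

*Proof.* For 1–3, see [2, Chapters 4, 20 and 21] and [20, Theorem 12.41]. For 4, see [17, Proposition 3.4 and Theorem 5.3]. In infinite dimensions, apply the composition formula of [4] to $J_B$ and $\mathrm{Id}-A$. ∎

**Lemma 2.2.** *With $T$ and $M$ as above and $u\in X$, the number $\langle u,M(tu)\rangle$ increases to $\sigma_{\operatorname{ran}M}(u)$ as $t\uparrow+\infty$.*

*Proof.* It increases because $M$ is monotone. Fix $z$ and set $q:=M(tu)-Mz$. Fact 2.1(1) gives $t\langle q,u\rangle\ge\frac12\|q\|^2+\langle q,z\rangle\ge-\frac12\|z\|^2$. Hence the limit is at least $\langle u,Mz\rangle$. ∎

For a nonexpansive $S$ and $r>0$, set

$$\rho_r(S):=\sup_{\|x\|\ge r}\big(\|Sx\|-\|x\|\big)\in[-r,\|S0\|],\qquad \rho(S):=\inf_{r>0}\rho_r(S).$$

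The next estimate does not depend on the order of the factors. This is what allows arbitrary ergodic sampling.

**Lemma 2.3.** *Let $T_1,\dots,T_N$ be averaged and let $t>0$. Then*

$$\rho(T_N\cdots T_1)\le\sup_{\|u\|=1}\ \inf_{\|z\|\le t}\ \sum_{i=1}^N\langle u,T_iz-z\rangle .$$

*Proof.* We may suppose that the left side, say $\rho$, is finite. Choose $x_k^0$ with $\|x_k^0\|\to\infty$ such that the points $x_k^i:=T_ix_k^{i-1}$ satisfy $\|x_k^N\|-\|x_k^0\|\to\rho$. Each difference $\|x_k^i\|-\|x_k^{i-1}\|$ is at most $\|T_i0\|$, and their sum is bounded below. So each difference is bounded. By Fact 2.1(3),

$$c\,\|x_k^{i-1}-x_k^i+T_i0\|^2\le\|x_k^{i-1}\|^2-\|x_k^i-T_i0\|^2=O(\|x_k^0\|).$$

Therefore $x_k^i/\|x_k^i\|-u_k\to0$ for every $i$, where $u_k:=x_k^0/\|x_k^0\|$. For $x\ne0$ we have

$$0\le\|x-z\|-\|x\|+\Big\langle \frac{x}{\|x\|},z\Big\rangle\le\frac{\|z\|^2}{2\|x\|}.\tag{2.1}$$

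Applying this to both sides of $\|x_k^i-T_iz\|\le\|x_k^{i-1}-z\|$ gives

$$\|x_k^i\|-\|x_k^{i-1}\|\le\langle u_k,T_iz-z\rangle+o(1)$$

uniformly for $\|z\|\le t$. Sum over $i$, take the infimum over $z$, and let $k\to\infty$. ∎

**Lemma 2.4.** *Let $T=J_B(\mathrm{Id}-A)$, let $e\in Az+Bz'$, and let $x,a\in X$. Then $q:=x-Tx-e$ satisfies*

$$\|q\|^2-2\langle q,x-a\rangle\le\|z-a\|^2+\|z'+e-a\|^2 .$$

*Proof.* Set $q_1:=Ax-Az$ and $q_2:=q-q_1$. Firm nonexpansiveness gives $\langle q_1,x-z\rangle\ge\|q_1\|^2$. Since $x-Ax-Tx\in B(Tx)$ and $Tx=x-q-e$, monotonicity gives $\langle q_2,x-q-e-z'\rangle\ge0$. Adding, we obtain

$$2\langle q,x-a\rangle\ge\|q\|^2+\|q_1\|^2+\|q_2\|^2+2\langle q_1,z-a\rangle+2\langle q_2,z'+e-a\rangle .$$

Now complete the squares. ∎

**Lemma 2.5.** *Let $h\colon X\to[0,+\infty[$ be convex with nonexpansive gradient. Then $\|\nabla h\|^2\le2h$, the function $\sqrt{2h}$ is nonexpansive, and*

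$$\|x-\nabla h(x)-z\|^2\le\|x-z\|^2-h(x)+4h(z).$$

*Proof.* The first two claims follow from $0\le h(x+y)\le h(x)+\langle\nabla h(x),y\rangle+\frac12\|y\|^2$. For the third, expand the square and use

$$\begin{aligned}2\langle\nabla h(x),x-z\rangle&\ge2h(x)-2h(z)+\|\nabla h(x)-\nabla h(z)\|^2\\&\ge2h(x)-4h(z)+\tfrac12\|\nabla h(x)\|^2 .\qquad∎\end{aligned}$$

## 3 The mean range and the normal problem

In Sections 3 and 4 we use only that each $T_s$ is averaged, except in Theorem 4.1(3). Set

$$M_s:=\mathrm{Id}-T_s,\quad \sigma_s:=\sigma_{\operatorname{ran}M_s},\quad \bar Mx:=\mathbb E\,M_{\xi_0}x,$$

$$\boxed{R:=\overline{\operatorname{ran}}\,\bar M,\qquad v:=P_R0.}$$

By Fact 2.1(4), $\sigma_s$ is the support function of $\operatorname{ran}A_s+\operatorname{ran}B_s$. By its definition,

$$\langle x_n-x_{n-1},u\rangle\ge-\sigma_{\xi_n}(u)\qquad(u\in X).\tag{3.1}$$

The following lemma shows that $R$ is the expected set of the introduction.

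**Lemma 3.1.** *The set $R$ is convex, and $\sigma_R=\mathbb E\,\sigma_{\xi_0}$.*

*Proof.* The operator $\mathrm{Id}-\bar M$ is nonexpansive. Apply Lemma 2.2 to $\bar M$ and to each $M_s$, and use monotone convergence. ∎

**Proposition 3.2.** *Suppose that $\mathbb E\rho(S_{0,N})<Nc$ for some $N\ge1$ and $c\ge0$.*

1. *Almost surely, $\limsup\|x_n\|/n\le c$.*
2. *If $c=0$, there is a stationary orbit such that $y_0$ depends only on $(\xi_k)_{k\le0}$.*

*Proof.* By monotone convergence, choose $r$ such that $a_n:=\rho_r(S_{n-N,n})$ has mean less than $Nc$. Set $\beta_n:=r+\sum_{k=n-N+1}^n\|T_{\xi_k}0\|$. Both sequences are stationary and integrable. In particular, $\beta_n=o(|n|)$ a.s. Moreover,

$$\|S_{n-N,n}x\|\le\max\{\|x\|+a_n,\ \beta_n\}.\tag{3.2}$$

Let $n_0<\dots<n_k$ be spaced $N$ apart and let $n_0-N\le m\le n_0$. Induction gives

$$\|S_{m,n_k}0\|\le\max_{0\le j\le k}\Big(\beta_{n_j}+\sum_{l=j+1}^ka_{n_l}\Big).\tag{3.3}$$

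By Birkhoff's theorem for $\theta^N$, the forward averages of $(a_n)$ along each residue class modulo $N$ converge. Since $\theta$ is ergodic, the mean of these $N$ limits is $\mathbb Ea_0$. Hence some class, which may be random, has a limit less than $Nc$. The same holds for backward averages.

1: Along such a class, the right side of (3.3) with $m=0$ is at most $kNc+o(k)$. The intermediate times add $o(k)$, and the starting point adds at most $\|x_0\|$.

2: Take a class with negative backward average. Keep $n_k$ fixed in (3.3) and let $m\to-\infty$. The right side stays bounded. It follows that, a.s., $(S_{m,n}0)_{m\le n}$ is bounded for every $n$. The function

$$\phi_n(x):=\limsup_{m\to-\infty}\|x-S_{m,n}0\|^2$$

is continuous and strongly convex. Its unique minimizer $y_n$ is the limit of approximate minimizers chosen from a countable dense set. Thus $y_n$ is a measurable function of $(\xi_k)_{k\le n}$, and $y_n=y_0\circ\theta^n$. Nonexpansiveness gives

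$$\phi_n(y_n)\le\phi_n(T_{\xi_n}y_{n-1})\le\phi_{n-1}(y_{n-1}).$$

The outer terms have the same law, so they are a.s. equal. Uniqueness yields $y_n=T_{\xi_n}y_{n-1}$. ∎

**Theorem 3.3 (escape velocity).** *Almost surely, $x_n/n\to-v$ strongly.*

*Proof.* Let $z\in X$. Lemma 2.3 and the mean ergodic theorem give

$$\mathbb E\rho(S_{0,N})\le\mathbb E\Big\|\sum_{k=1}^NM_{\xi_k}z\Big\|=N\|\bar Mz\|+o(N).$$

Since $\inf_z\|\bar Mz\|=\|v\|$, Proposition 3.2 yields $\limsup\|x_n\|/n\le\|v\|$. This settles the case $v=0$.

Otherwise set $u:=-v/\|v\|$, so that $\mathbb E\sigma_{\xi_0}(u)=\sigma_R(u)=-\|v\|$. By (3.1) and Birkhoff's theorem, $\liminf\langle x_n/n,u\rangle\ge\|v\|$. Now expand $\|x_n/n+v\|^2$. ∎

## 4 The range of the stochastic displacement operator

The stochastic counterpart of $\operatorname{ran}(\mathrm{Id}-T)$ is

$$\mathcal R:=\{w\in X\mid (w+T_s)_{s\in\Xi}\text{ has a stationary orbit}\}.$$

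Here $w+T_s$ is the forward-backward operator of the $w$-perturbed pair [17, Proposition 4.1]. This perturbation replaces $R$ by $R-w$.

**Theorem 4.1 (range theorem).**

1. *$\mathcal R\subseteq R$.*
2. *Suppose that $X$ is finite-dimensional. Then $\operatorname{int}R\subseteq\mathcal R$. If $\mathcal R\ne\varnothing$, then $\mathcal R\simeq R$.*
3. *Suppose that $\Xi$ is finite, and set $D:=\sum_sp_s(\operatorname{ran}A_s+\operatorname{ran}B_s)$. Then $\operatorname{int}D\subseteq\mathcal R\subseteq\overline D=R$.*

*Proof.* 1: A stationary orbit satisfies $y_n/n\to0$ in probability, and all orbits stay within bounded distance of it. Theorem 3.3 then gives $0\in R-w$.

We next prove that, under the hypothesis of either 2 or 3,

$$\operatorname{int}\operatorname{ran}\bar M\subseteq\mathcal R.\tag{4.1}$$

After a translation it suffices to consider the point $0$. By Fact 2.1(2), there are $c,t>0$ such that, for every unit vector $u$, the equation $\bar Mz=cu$ has a solution with $\|z\|\le t$. Lemma 2.3 gives

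$$\rho(S_{0,N})\le-cN+\sup_{\|z\|\le t}\Big\|\sum_{k=1}^N(M_{\xi_k}z-\bar Mz)\Big\|.$$

The supremum has expectation $o(N)$. In finite dimensions this follows from the mean ergodic theorem on a finite net, since all the maps are $2$-Lipschitz. For finite $\Xi$ it follows from the convergence of the empirical frequencies. Hence $\mathbb E\rho(S_{0,N})<0$ for large $N$, and Proposition 3.2 proves (4.1).

2: The first claim follows from (4.1) and Fact 2.1(2). For the second, let $V$ be the linear space parallel to the affine hull of $R$. For $u\in V^\perp$, the nonnegative variable $\sigma_{\xi_0}(u)+\sigma_{\xi_0}(-u)$ has mean zero. So, for almost every $s$, the vector $c_s:=P_{V^\perp}M_sx$ does not depend on $x$. Fact 2.1(1) then gives $M_s(x+u)=M_sx$ for $u\in V^\perp$.

Thus $T_s$ is the direct sum of the averaged map $P_VT_s|_V$ and the translation of $V^\perp$ by $-c_s$. The first family has mean range $P_VR$.

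Now let $w\in\operatorname{ri}R$ and $w_0\in\mathcal R$. The first claim provides a stationary orbit for the $V$-component of $w+T_s$. Since $P_{V^\perp}w=P_{V^\perp}w_0$, a stationary orbit for $w_0$ provides the other component. Hence $\operatorname{ri}R\subseteq\mathcal R\subseteq R$.

3: Lemma 3.1 gives $R=\overline D$. For the interior we argue as Brezis and Haraux [7]. Lemma 2.4 with $a=0$ shows that, for each $e\in D$, there is $c_e$ with $\langle\bar Mx-e,x\rangle\ge-c_e$ for all $x$.

Let $w\in\operatorname{int}D$ and solve $\varepsilon z_\varepsilon+\bar Mz_\varepsilon=w$ for $\varepsilon>0$. Then $\langle e-w,z_\varepsilon\rangle\le c_e$ for all $e\in D$, so $(z_\varepsilon)$ is bounded by the uniform boundedness principle. By maximal monotonicity, a weak cluster point $z$ as $\varepsilon\downarrow0$ satisfies $\bar Mz=w$. Now apply (4.1). ∎

For independent sampling we can also treat the boundary of $R$.

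**Theorem 4.2 (existence of an invariant measure).** *Suppose that $X$ is finite-dimensional, that the $\xi_n$ are independent, and that no $u\neq0$ satisfies $\sigma_{\xi_0}(u)=0$ a.s. Then the Markov chain $(x_n)$ has an invariant probability measure if and only if $0\in\operatorname{int}R$.*

*Proof.* Suppose that $0\in\operatorname{int}R$. The vector $y_0$ constructed above is independent of $\xi_1$, so its law is invariant.

Conversely, start the chain from an invariant measure and suppose that $0\notin\operatorname{int}R$. Choose $u\ne0$ with $\sigma_R(u)\le0$. Then $\sigma_{\xi_0}(u)$ is integrable. The variables

$$\delta_k:=\langle x_k-x_{k-1},u\rangle+\sigma_{\xi_k}(u)$$

are nonnegative and identically distributed. Their averages converge in probability to $\sigma_R(u)$, which must therefore be $0$. Bounded convergence, applied to the averages of $\min\{\delta_k,1\}$, gives $\delta_k=0$ a.s.

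Consequently, the laws of the random walk $\sum_{k=1}^n\sigma_{\xi_k}(u)=\langle x_0-x_n,u\rangle$ are tight. This forces its steps to vanish a.s., contrary to the hypothesis. ∎

Changing the step size within the averaged range multiplies $R$ by a positive number. The criterion is therefore the same for all such step sizes.

**Theorem 4.3 (tail exponent).** *Suppose that $X$ is finite-dimensional, that the $\xi_n$ are independent, that $0\in\operatorname{int}R$, and that $\mathbb Ee^{\lambda\|T_{\xi_0}0\|}<\infty$ for all $\lambda$. Set*

$$\varphi(\lambda):=\sup_{\|u\|=1}\mathbb E\,e^{-\lambda\sigma_{\xi_0}(u)}.$$

*Then every invariant probability measure $\pi$ satisfies*

$$\sup\Big\{\lambda>0\ \Big|\ \int e^{\lambda\|x\|}\,d\pi<\infty\Big\}=\sup\{\lambda>0\mid\varphi(\lambda)\le1\}\in\ ]0,+\infty].$$

*Proof.* If the integral is finite, (3.1) and invariance give

$$\int e^{\lambda\langle x,u\rangle}d\pi\ge\mathbb Ee^{-\lambda\sigma_{\xi_0}(u)}\int e^{\lambda\langle x,u\rangle}d\pi$$

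for every unit vector $u$. Hence $\varphi(\lambda)\le1$.

Next, the integral is finite whenever $q:=\mathbb Ee^{\lambda\rho_r(S_{0,N})}<1$ for some $N$ and $r$. Indeed, iterating (3.2) gives $\mathbb Ee^{\lambda\|S_{0,kN}x\|}\le q^ke^{\lambda\|x\|}+C$, with $C$ independent of $k$ and $x$. Thus

$$\int\min\{e^{\lambda\|x\|},m\}\,d\pi\le\int\min\{q^ke^{\lambda\|x\|}+C,m\}\,d\pi,$$

and we let $k\to\infty$ and then $m\to\infty$. The proof of (4.1) provides $N$ and $r$ with $\mathbb E\rho_r(S_{0,N})<0$, so this applies to all small $\lambda>0$.

Finally, let $0<\lambda<\lambda'$ with $\varphi(\lambda')\le1$. For every unit vector $u$, Jensen's inequality gives $\mathbb Ee^{-\lambda\sigma_{\xi_0}(u)}<1$. The inequality is strict because $\mathbb E\sigma_{\xi_0}(u)>0$. By Lemma 2.2, dominated convergence and compactness, there are $t>0$, $q_0<1$ and a cover $U_1,\dots,U_J$ of the unit sphere with

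$$\mathbb E\sup_{u\in U_j}e^{-\lambda\langle u,M_{\xi_0}(tu)\rangle}\le q_0\qquad(1\le j\le J).$$

Lemma 2.3 with $z=tu$, together with independence, yields $\mathbb Ee^{\lambda\rho(S_{0,N})}\le Jq_0^N$. Taking $N$ and then $r$ large gives $q<1$. ∎

**Example 4.4.** The following examples on $X=\mathbb R$ show that the hypotheses are needed. Signs are independent and equally likely.

1. *Averagedness.* The nonexpansive maps $T_\pm x=\pm(|x|+1)$ have $R=\mathbb R$. Yet $|x_n|=|x_0|+n$.
2. *The alternative $\mathcal R=\varnothing$.* For $T_\pm x=x\pm1$ we have $R=\{0\}$, and no perturbation has a stationary orbit.
3. *Nondegeneracy.* The deterministic maps with $Mx=(1+e^{-x})^{-1}$ and with $M=P_{[0,1]}$ both have $R=[0,1]$. Only the second has a fixed point.

## 5 Fluctuations in the inconsistent case

We say that $v$ is *attained* if there are measurable maps $e,z,z'\colon\Xi\to X$, square integrable for the law of $\xi_0$, such that

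$$e(s)\in A_sz(s)+B_sz'(s)\quad\text{and}\quad\mathbb Ee(\xi_0)=v.$$

For a single pair this holds whenever a normal solution exists.

**Theorem 5.1.** *Suppose that the $\xi_n$ are independent and that $v\ne0$ is attained. Set $u:=-v/\|v\|$. Then*

$$\mathbb E\|x_n+nv\|^2=O(n),\qquad\mathbb E\,\Big|\,\|x_n\|+\sum_{k=1}^n\sigma_{\xi_k}(u)\Big|=O(\log n).$$

*In particular, $(\|x_n\|-n\|v\|)/\sqrt n$ converges in law to a centred Gaussian with variance $\operatorname{Var}\sigma_{\xi_0}(u)$.*

*Proof.* We have $\langle u,e(\xi_0)\rangle\le\sigma_{\xi_0}(u)$, and both sides have mean $-\|v\|$. So they are a.s. equal. Set

$$q_n:=M_{\xi_n}x_{n-1}-e(\xi_n),\qquad a_n:=e(\xi_n)-v,\qquad\tilde x_n:=x_n+nv .$$

Then $\langle q_n,v\rangle\ge0$ and $\tilde x_n=\tilde x_{n-1}-a_n-q_n$. Lemma 2.4 with $a=a_n$ gives

$$\|\tilde x_n\|^2+2(n-1)\langle q_n,v\rangle\le\|\tilde x_{n-1}-a_n\|^2+\|z(\xi_n)-a_n\|^2+\|z'(\xi_n)+v\|^2 .$$

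The vector $a_n$ is centred and independent of $\tilde x_{n-1}$. Taking expectations and summing, we get

$$\mathbb E\|\tilde x_n\|^2+2\sum_{k=1}^n(k-1)\,\mathbb E\langle q_k,v\rangle=O(n).$$

Summation by parts yields $\sum_{k\le n}\mathbb E\langle q_k,v\rangle=O(\log n)$. Now

$$\langle x_n,u\rangle=\langle x_0,u\rangle-\sum_{k=1}^n\sigma_{\xi_k}(u)+\sum_{k=1}^n\frac{\langle q_k,v\rangle}{\|v\|},$$

while (2.1) gives $0\le\|x_n\|-\langle x_n,u\rangle\le\|\tilde x_n\|^2/(2n\|v\|)$. This proves the second estimate. The last claim follows from the classical central limit theorem. ∎

## 6 Gradient operators and projected random walks

In this section

$$\boxed{\dim X<\infty,\quad(\xi_n)\text{ is an irreducible Markov chain on a finite set},\quad T_i=\mathrm{Id}-\nabla f_i,}$$

where each $f_i\colon X\to\mathbb R$ is convex with nonexpansive gradient. The chain may be periodic, and different states may carry the same function. Backward steps are included, because $\operatorname{Prox}_g$ is a gradient step for the Moreau envelope of $g$.

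Set $f:=\sum_ip_if_i$, $D_i:=\operatorname{dom}f_i^*$ and $D:=\sum_ip_iD_i$. Then $D=\operatorname{dom}f^*$ and $R=\overline D$. We suppose that $v\in D$ and write $v=\sum_ip_ie_i$ with $e_i\in D_i$. Define

$$Q:=\mathbb R_+(D-v),\qquad K:=Q^\ominus=N_R(v),\qquad Y:=Q\cap(-Q),$$

$$b_i:=P_{Y^\perp}e_i,\qquad h_i:=f_i-\langle e_i,\cdot\rangle+f_i^*(e_i)\ \ge0 .$$

We have $-v\in K\subseteq Y^\perp$ and $\sum_ip_ib_i=v$. Since $\operatorname{ran}\nabla h_i\subseteq\operatorname{dom}h_i^*=D_i-e_i\subseteq Q$,

$$h_i(x+k)\le h_i(x)\qquad(x\in X,\ k\in K).\tag{6.1}$$

Since $Q$ is a convex cone,

$$\text{if a finite sum of elements of }Q\text{ lies in }Y,\text{ then so does each summand.}\tag{6.2}$$

In particular, the $b_i$ do not depend on the choice of the $e_i$. We shall use the growth condition

$$(\exists\,c,C>0)(\forall x\in X)\qquad f(x)\ge\langle v,x\rangle+c\,d_K(x)-C.\tag{G}$$

**Lemma 6.1.**

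1. *If $D$ is polyhedral, then $v\in D$ and* (G) *holds.*
2. *If* (G) *holds, then $Q=K^\ominus$. Moreover, there is $C'$ such that, for every $x$, some index $i$ satisfies*

$$(\forall x'\in X)\qquad h_i(x')\ge c\,d_K(x)-C'(1+\|x'-x\|).\tag{6.3}$$

*Proof.* The function $d_K$ is the support function of $\{u\in K^\ominus\mid\|u\|\le1\}$. So (G) says exactly that $f^*(v+\cdot)$ is bounded above on a neighbourhood of $0$ in $K^\ominus$.

1: The set $D$ is closed, and $D-v$ coincides with $K^\ominus$ near $0$. Its intersection with a small cube is a polytope. A finite convex function on a polytope is bounded above by its values at the vertices.

2: The reformulation gives $K^\ominus\subseteq Q$, and the reverse inclusion is clear. Given $x$, choose $u\in K^\ominus$ with $\|u\|\le1$ and $\langle u,x\rangle=d_K(x)$. The formula for the conjugate of a sum gives $cu=\sum_ip_iq_i$, with $\sum_ip_ih_i^*(q_i)$ bounded above independently of $x$.

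Each $h_i^*$ is strongly convex, so the $q_i$ and the $h_i^*(q_i)$ are uniformly bounded. Some $i$ satisfies $\langle q_i,x\rangle\ge c\,d_K(x)$. Now use $h_i(x')\ge\langle q_i,x'\rangle-h_i^*(q_i)$. ∎

The next estimate plays the role of state space collapse in [16].

**Lemma 6.2.** *Suppose that* (G) *holds. Then $\sup_n\mathbb Ee^{\lambda d_K(x_n)}<\infty$ for some $\lambda>0$. Hence $d_K(x_n)=O(\log n)$ a.s.*

*Proof.* By (6.1) and Lemma 2.5, the norms $\|\nabla f_i\|$ are bounded on $K$, say by $C_0$. Comparing $T_ix$ with $T_iP_Kx$ gives

$$d_K(T_ix)\le d_K(x)+C_0.\tag{6.4}$$

Set $\mu:=\frac12\min_ip_i$ and $\gamma:=\mu c/8$. Call a word $i_1,\dots,i_N$ *good* if every letter occurs at least $\mu N$ times and $\|\sum_je_{i_j}-Nv\|\le\gamma N$.

Apply a good word to a point $z_0$, obtaining $z_j:=T_{i_j}z_{j-1}$. Set

$$\delta:=d_K(z_0),\qquad a_j:=P_Kz_0-\sum_{l\le j}e_{i_l},\qquad H:=\sum_{j=1}^Nh_{i_j}(z_{j-1}).$$

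Below, $C_N$ denotes constants independent of $z_0$ and of the word. By (6.1) and Lemma 2.5, we have $h_i(a_j)\le C_N$ and

$$\|z_N-a_N\|^2\le\delta^2-H+C_N,\qquad\|z_j-z_0\|\le C_N(1+\sqrt H).$$

The letter that (6.3) assigns to $z_0$ occurs at least $\mu N$ times. Hence $H\ge\mu Nc\delta-C_N(1+\sqrt H)$.

For $\delta$ beyond a threshold depending on $N$, this implies $H\ge6\gamma N\delta$. It follows that $\|z_N-a_N\|^2\le\delta^2-4\gamma N\delta$, and so $\|z_N-a_N\|\le\delta-2\gamma N$. Since $P_Kz_0-Nv\in K$, we also have $d_K(a_N)\le\gamma N$. Thus $d_K(z_N)\le\delta-\gamma N$.

Given the past, the probability that the next $N$ letters do not form a good word is at most some $\eta_N$, where $\eta_N\to0$. With $V_n:=e^{d_K(x_n)/N}$, we obtain

$$\mathbb EV_{n+N}\le(e^{-\gamma}+\eta_Ne^{C_0})\,\mathbb EV_n+C_N .$$

For large $N$ the factor is less than $1$, which proves the first claim. The second follows from the Borel–Cantelli lemma. ∎

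We now reduce the normal problem to the subspace $Y$, where it always has a stationary solution. Set

$$h_i^\infty(x):=\inf_{z\in Y^\perp}h_i(x+z).$$

This finite convex function has conjugate $h_i^*+\iota_Y$, which is $1$-strongly convex. So $\nabla h_i^\infty$ is nonexpansive and takes values in $Y$.

**Proposition 6.3 (the reduced normal problem).** *The recursion*

$$y_n=y_{n-1}-P_Ye_{\xi_n}-\nabla h^\infty_{\xi_n}(y_{n-1})\tag{6.5}$$

*has a square integrable stationary orbit in $Y$. Moreover,*

$$\inf_{z\in Y^\perp}\mathbb E\,\varepsilon_z(y_0)=0,\qquad\text{where}\quad\varepsilon_z(y):=\max_i\big(h_i(y+z)-h_i^\infty(y)\big)\ge0 .$$

*Proof.* The recursion consists of gradient steps on $Y$ for functions whose conjugates have domains $P_Ye_i+\big((D_i-e_i)\cap Y\big)$. By (6.2), the weighted sum of these domains is $(D-v)\cap Y$. This convex set is absorbing in $Y$, so it is a neighbourhood of $0$ there. Theorem 4.1 gives a stationary orbit.

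The reduced mean function is coercive, so it satisfies (G) with $v=0$ and $K=\{0\}$. By Lemma 6.2, the orbit $(y_n')$ started at $0$ is bounded in $L^2$. Choose $r$ such that the event $F:=\{\|y_0\|\le r\}$ has positive probability. On $F$ we have $\|y_n\|\le\|y_n'\|+r$. Hence $\mathbb E[1_F\min\{\|y_n\|^2,m\}]$ is bounded uniformly in $n$ and $m$. Averaging over $n$, using ergodicity, and letting $m\to\infty$, we get $\mathbb E\|y_0\|^2<\infty$.

Now take finitely many pairs $(i_l,a_l)\in\Xi\times Y$. Fenchel duality gives

$$\inf_{z\in Y^\perp}\sum_lh_{i_l}(a_l+z)=\max\Big\{\sum_l\big(\langle q_l,a_l\rangle-h^*_{i_l}(q_l)\big)\ \Big|\ \sum_lq_l\in Y\Big\}.$$

By (6.2), every $q_l$ in a maximizer lies in $Y$. So the right side is at most $\sum_lh^\infty_{i_l}(a_l)$. In other words, finitely many of the infima defining the $h_i^\infty$ can be approached with the same $z$.

Hence there are $z_j\in Y^\perp$ such that $h_i(\cdot+z_j)\to h_i^\infty$, for every $i$, on a countable dense subset of $Y$ containing $0$. The functions $\sqrt{2h_i}$ and $\sqrt{2h_i^\infty}$ are nonexpansive. Therefore $\varepsilon_{z_j}\to0$ on all of $Y$, and $\varepsilon_{z_j}(y)\le C(1+\|y\|^2)$. Dominated convergence completes the proof. ∎

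**Theorem 6.4 (structure of the iterates).** *Suppose that* (G) *holds, or that $b_i=v$ for every $i$. With $(y_n)$ as in Proposition 6.3, set*

$$\hat x_0:=0,\qquad\hat x_n:=P_K(\hat x_{n-1}-b_{\xi_n}),\qquad v_n:=b_{\xi_n}+y_{n-1}-y_n .$$

*Then $(v_n)$ is stationary with mean $v$, and for every $x_0$, almost surely,*

$$\frac{x_n-\hat x_n}{\sqrt n}\to0\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\|x_{k-1}-x_k-v_k\|^2\to0 .$$

*Proof.* Set $\nu_n:=\hat x_{n-1}-b_{\xi_n}-\hat x_n$. Then $\nu_n\in K^\ominus\cap Y^\perp$ and $\nu_n\perp\hat x_n$. We first show that, a.s.,

$$\sum_{k=1}^n\|\nu_k\|\big(1+d_K(x_k)\big)=o(n).\tag{6.6}$$

If every $b_i$ equals $v$, then $\hat x_n=-nv$ and $\nu_n=0$. So suppose that (G) holds, and set

$$w_n:=-\sum_{k=1}^n(b_{\xi_k}-v),\qquad G_n:=\sum_{k=1}^n\nu_k,\qquad\Lambda_n:=\sum_{k=1}^n\|\nu_k\| .$$

We have $\hat x_k+kv=w_k-G_k$. Since $-v\in K$, we also have $\langle\nu_k,\hat x_k+kv\rangle\ge0$. Therefore

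$$\|G_n\|^2\le2\sum_{k=1}^n\langle\nu_k,G_k\rangle\le2\Lambda_n\max_{k\le n}\|w_k\| .$$

By Lemma 6.1, $Y$ is the lineality space of $K^\ominus$. Thus the closed cone $K^\ominus\cap Y^\perp$ is pointed, which gives $\Lambda_n\le C\|G_n\|$ for a constant $C$.

Solving the Poisson equation of the chain writes $w_n$ as a martingale with bounded stationary ergodic increments, plus a bounded term. Azuma's inequality now yields, a.s.,

$$\Lambda_n\le2C^2\max_{k\le n}\|w_k\|=O(\sqrt{n\log n}).\tag{6.7}$$

Together with Lemma 6.2, this proves (6.6).

Next set

$$r_n:=x_n-y_n-\hat x_n,\qquad\Delta_n:=\nabla h_{\xi_n}(x_{n-1})-\nabla h^\infty_{\xi_n}(y_{n-1}).$$

Then $\Delta_n=x_{n-1}-x_n-v_n$ and $r_n=r_{n-1}-\Delta_n+\nu_n$. The function

$$\psi_n(x):=h_{\xi_n}(x)-h^\infty_{\xi_n}(y_{n-1})-\langle\nabla h^\infty_{\xi_n}(y_{n-1}),x-y_{n-1}\rangle$$

is nonnegative, because $h_i\ge h_i^\infty$ and $h_i^\infty$ is convex. Its gradient at $x_{n-1}$ is $\Delta_n$.

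Fix $z\in Y^\perp$. Since $\hat x_{n-1}+z\in Y^\perp$, (6.1) gives $\psi_n(y_{n-1}+\hat x_{n-1}+z)\le\varepsilon_z(y_{n-1})$. Lemma 2.5, applied to $\psi_n$, yields

$$\|r_{n-1}-\Delta_n-z\|^2\le\|r_{n-1}-z\|^2-\tfrac12\|\Delta_n\|^2+4\varepsilon_z(y_{n-1}).$$

Furthermore, $\|r_n-z\|^2\le\|r_{n-1}-\Delta_n-z\|^2+2\langle\nu_n,r_n-z\rangle$, and

$$\langle\nu_n,r_n-z\rangle=\langle\nu_n,x_n-z\rangle\le\|\nu_n\|\big(d_K(x_n)+\|z\|\big).$$

Summing, and using (6.6) and Birkhoff's theorem, we obtain

$$\limsup_{n\to\infty}\frac1n\Big(\|r_n\|^2+\frac12\sum_{k=1}^n\|\Delta_k\|^2\Big)\le4\,\mathbb E\varepsilon_z(y_0)\quad\text{a.s.}$$

By Proposition 6.3, the left side is zero. Finally, $y_n=o(\sqrt n)$ a.s., because $(y_n)$ is stationary and square integrable. ∎

**Corollary 6.5.** *Suppose that every $f_i$ is bounded below. Then $x_n=o(\sqrt n)$ a.s., and the steps converge, in the sense of Theorem 6.4, to a stationary process that does not depend on $x_0$.*

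*Proof.* Here $0\in D_i$ for every $i$, so $v=0$ and we may take $e_i=b_i=0$. ∎

With $f_i=\frac12d_{C_i}^2$, this covers random projections onto arbitrary nonempty closed convex sets $C_i$. The process $(v_n)$ is then a stochastic counterpart of the difference vectors of [1].

## 7 Consequences for the proximal gradient method

**Fact 7.1 (normal reflection).** *Let $G$ be a polyhedral convex cone with nonempty interior in a Euclidean space, and let $w$ be a càdlàg path with $w(0)=0$. There is a unique càdlàg path $x=\Gamma_G(w)$ in $G$ such that $k:=w-x$ starts at $0$, has locally bounded variation, and satisfies $\frac{dk}{|dk|}(t)\in N_G(x(t))$ for $|dk|$-almost every $t$. The map $\Gamma_G$ is Lipschitz for the uniform norm on each interval $[0,t]$.*

*Proof.* See [21] and [9]. ∎

If $W$ is a Brownian motion, then $\Gamma_G(W)$ is by definition the Brownian motion normally reflected in $G$. On step functions, $\Gamma_G$ acts by projecting onto $G$ after each jump.

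**Theorem 7.2 (invariance principle).** *Let $X$ be finite-dimensional and let $(\xi_n)$ be an irreducible Markov chain on a finite set. Let*

$$T_i=\operatorname{Prox}_{g_i}(\mathrm{Id}-\nabla f_i),$$

*where $f_i$ is convex with nonexpansive gradient and $g_i$ is convex, lower semicontinuous and proper. Set $D_i:=\operatorname{dom}f_i^*+\operatorname{dom}g_i^*$, and suppose that $D:=\sum_ip_iD_i$ is polyhedral. Set $v:=P_D0$ and $K:=N_D(v)$.*

*Then there are unique $b_i\in\operatorname{span}K$ with $\langle b_i,\cdot\rangle=\sigma_{D_i}$ on $K$. For every $x_0$,*

$$\Big(\frac{x_{\lfloor nt\rfloor}+\lfloor nt\rfloor v}{\sqrt n}\Big)_{t\ge0}\ \longrightarrow\ \Gamma_{K+\mathbb Rv}(W)$$

*in law, locally uniformly in $t$. Here $W$ is a centred Brownian motion in $\operatorname{span}K$, possibly degenerate, with covariance*

$$\Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^nb_{\xi_k}\Big).$$

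*For independent sampling, $\Sigma=\sum_ip_ib_ib_i^{\mathsf T}-vv^{\mathsf T}$.*

*Proof.* Suppose first that all $g_i=0$, so that we are in the setting of Section 6. By Lemma 6.1, (G) holds and $Y^\perp=\operatorname{span}K$. For $u\in K$ we have $\sigma_{D_i}(u)=\langle e_i,u\rangle$. So the $b_i$ exist and are those of Section 6.

The cone $G:=K+\mathbb Rv$ is the tangent cone to $K$ at $-v$, and $G-v=G$. Since $K$ is polyhedral, $K$ and $G$ coincide in a ball of some radius $\eta>0$ about $-v$. Consequently, $P_K=P_G$ on the ball of radius $n\eta$ about $-nv$.

By (6.7), $\hat x_n+nv=o(n)$ a.s. Hence, after a finite random time, $\hat x_n+nv$ obeys the same recursion as

$$\zeta_0:=0,\qquad\zeta_n:=P_G(\zeta_{n-1}+w_n-w_{n-1}).$$

By nonexpansiveness, $\hat x_n+nv-\zeta_n$ is a.s. bounded. Theorem 6.4 therefore gives

$$x_n+nv=\zeta_n+o(\sqrt n)\quad\text{a.s.}\tag{7.1}$$

The path $\zeta_{\lfloor n\cdot\rfloor}/\sqrt n$ is the image of $w_{\lfloor n\cdot\rfloor}/\sqrt n$ under $\Gamma_G$. The latter path converges in law to $W$ by the martingale invariance principle. Fact 7.1, applied in $\operatorname{span}K$, proves this case.

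In general, split each state $i$ into two successive states carrying $f_i$ and the Moreau envelope of $g_i$. The conjugate of that envelope has domain $\operatorname{dom}g_i^*$. The new chain is irreducible, and its data are $D/2$, $v/2$ and $K$. The vectors attached to the two states add up to $b_i$.

Statement (7.1) persists when we condition on the event, of probability $1/2$, that the first step is a forward step. At time $2n$ the new centred walk equals $-\sum_{k\le n}(b_{\xi_k}-v)$. The conclusion follows as before. ∎

The polyhedral hypothesis holds for piecewise linear-quadratic functions, hence for least squares, Huber and hinge losses, $\ell_1$ penalties and polyhedral constraints. It also holds for logistic and log-sum-exp functions.

**Example 7.3 (stochastic matrix scaling).** Let $(a_{ij})$ be a nonnegative matrix with no zero row, let $c$ be a probability vector, and set

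$$f_i(x)=\log\sum_ja_{ij}e^{x_j}-\langle c,x\rangle,\qquad g_i=0.$$

Then $D_i+c$ is the face of the unit simplex supported on $\{j\mid a_{ij}>0\}$. So Theorem 7.2 applies whether or not the matrix can be scaled to the marginals $(p,c)$. The velocity and the limit process depend on the matrix only through its pattern of zeros.

Theorem 7.2 fails for general closed $D$, even when the mean problem has solutions. The mechanism is that of reflected walks in curved wedges [22].

**Example 7.4.** Let $X=\mathbb R^2$ and $\Pi:=\{(\alpha,\beta)\mid\alpha+\beta^2/2\le0\}$. Set $f_\pm(s,t):=\mp t$ and $g_\pm:=\sigma_\Pi$, and let the $\xi_n$ be independent, equally likely signs.

Then $D=\Pi$, $v=0$ and $K=\mathbb R_+\times\{0\}$. Every point of $K$ minimizes the mean objective $\sigma_\Pi$. The formula of Theorem 7.2 would give $b_\pm=0$, and hence the limit $0$. However, for $x_0=(1,0)$, the variable $\max_{k\le n}\|x_k\|/\sqrt n$ does not tend to $0$ in probability.

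*Proof.* Write $x_n=(s_n,t_n)$. Since $\operatorname{Prox}_{\sigma_\Pi}=\mathrm{Id}-P_\Pi$, there are numbers $\beta_n$ with

$$s_n=s_{n-1}+\tfrac12\beta_n^2,\qquad t_n=t_{n-1}+\xi_n-\beta_n=s_n\beta_n .$$

Induction gives $|\beta_n|=|t_{n-1}+\xi_n|/(s_n+1)\le1$. With $V_n:=2s_n^2+t_n^2$, a direct expansion yields

$$V_n-V_{n-1}=1+2\xi_nt_{n-1}-\beta_n^2-\tfrac12\beta_n^4\ \ge\ 1+2\xi_nt_{n-1}-3(s_n-s_{n-1}).$$

Therefore

$$V_n+3s_n\ge n+2\sum_{k=1}^n\xi_kt_{k-1}.$$

Suppose that $\max_{k\le n}\|x_k\|=o(\sqrt n)$ in probability. Then the left side is $o(n)$ in probability. So is the martingale on the right, since it has variance at most $\eta^2n^2$ after truncation to $|t_{k-1}|\le\eta\sqrt n$. This is a contradiction. ∎

We have not identified the scaling limit in such curved cases. It also remains open when the averaged convergence of the steps in Theorem 6.4 can be improved to convergence in probability.

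## References

[1] S. Alwadani, H.H. Bauschke, J.P. Revalski and X. Wang, The difference vectors for convex sets and a resolution of the geometry conjecture, *Open Journal of Mathematical Optimization* 2 (2021), article 5.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[3] H.H. Bauschke, W.L. Hare and W.M. Moursi, Generalized solutions for the sum of two maximally monotone operators, *SIAM Journal on Control and Optimization* 52 (2014), 1034–1047.

[4] H.H. Bauschke and W.M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, *Foundations of Computational Mathematics* 20 (2020); arXiv:1809.01196.

[5] P. Bianchi, W. Hachem and A. Salim, A constant step forward-backward algorithm involving random maximal monotone operators, *Journal of Convex Analysis* 26 (2019); arXiv:1702.04144.

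[6] J.M. Borwein and H. Wolkowicz, Facial reduction for a cone-convex programming problem, *Journal of the Australian Mathematical Society* 30 (1981), 369–380.

[7] H. Brezis and A. Haraux, Image d'une somme d'opérateurs monotones et applications, *Israel Journal of Mathematics* 23 (1976), 165–186.

[8] A. Dieuleveut, A. Durmus and F. Bach, Bridging the gap between constant step size stochastic gradient descent and Markov chains, *Annals of Statistics* 48 (2020), 1348–1382.

[9] P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics and Stochastics Reports* 35 (1991), 31–62.

[10] M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bulletin of the American Mathematical Society* 78 (1972), 206–208.

[11] N. Hermer, D.R. Luke and A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, arXiv:2205.15897.

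[12] Z. Ji and M. Telgarsky, The implicit bias of gradient descent on nonseparable data, *Proceedings of the Conference on Learning Theory*, 2019.

[13] W.N. Kang and R.J. Williams, Diffusion approximation for an input-queued switch operating under a maximum weight matching policy, *Stochastic Systems* 2 (2012), 277–321.

[14] A. Karlsson and G.A. Margulis, A multiplicative ergodic theorem and nonpositively curved spaces, *Communications in Mathematical Physics* 208 (1999), 107–123.

[15] R.M. Loynes, The stability of a queue with non-independent inter-arrival and service times, *Proceedings of the Cambridge Philosophical Society* 58 (1962), 497–520.

[16] S.T. Maguluri and R. Srikant, Heavy traffic queue length behavior in a switch under the MaxWeight algorithm, *Stochastic Systems* 6 (2016), 211–250.

[17] W.M. Moursi, The forward-backward algorithm and the normal problem, *Journal of Optimization Theory and Applications* 176 (2018), 605–624. Numbering refers to the arXiv version of August 2016.

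[18] J. Paeng, J. Park and E.K. Ryu, Coordinate-update algorithms can efficiently detect infeasible optimization problems, arXiv preprint, 2023.

[19] A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel Journal of Mathematics* 9 (1971), 235–240.

[20] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, corrected 3rd printing, 2009.

[21] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Mathematical Journal* 9 (1979), 163–177.

[22] M.V. Menshikov, A. Mijatović and A.R. Wade, Reflecting random walks in curvilinear wedges, in *In and Out of Equilibrium 3*, Birkhäuser, 2021.
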